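# Linearizing the central path flow on the Grassmann manifold at its equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract:** The central paths of strictly feasible linear programs induce a single differential equation on the Grassmann manifold. Zhao proved that the paths converging to a given equilibrium, in forward or in backward time, correspond one-to-one to the vectors of an eigenspace at that equilibrium. We give a short proof of this theorem which uses only the existence and uniqueness of the analytic center and the inverse function theorem. The flow is the image of a diagonal rescaling of LP data, and suitably chosen entries of a simplex tableau are local coordinates in which it is exactly linear. The same rescaling gives Zhao's LP representations, including the general one that he conjectured, and his dimension formulas for sources and sinks.

**Keywords:** Linear programming, Basis partition, Grassmann manifold, Central path, Linearization, Stable manifold.

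**AMS subject classification:** 90C05, 34C20, 14M15.

## 1 Introduction

Grouping linear programming (LP) instances by their optimal bases divides the space of linear programs into finitely many sets. This division is called *the basis partition*. It can be studied through a differential equation $M'=h(M)$ for projection matrices, which Sonnevend, Stoer and Zhao [7] derived from the central path. Zhao [10] related the partition to the attraction regions of this equation, and he determined the equilibria with their eigenvalues and eigenvectors. Other matrix forms of the equation were given by Absil [1].

The main theorem of Zhao's subsequent paper [11, Theorem 4.4] describes how a path approaches an equilibrium $\bar M$. Every such path has the form
$$M(t)=\bar M+e^{\lambda t}\bar U+O(e^{2\lambda t}),\qquad \lambda t\to-\infty,$$
where $\lambda=\pm1$ and $Dh(\bar M)\bar U=\lambda\bar U$. Each such $\bar U$ belongs to exactly one path, and it depends continuously on the initial point. The proof in [11] is the only earlier one known to us. It starts from the spectral analysis in [10] and passes to a chart supplied by the stable manifold theorem. It then estimates the solution of an integral equation, and its Jacobian, by two Grönwall inequalities.

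We use none of these tools. Following a path amounts to rescaling the entries of a simplex tableau, and the rescaling can be chosen to fix a tableau of $\bar M$. We let $m(n-m)$ of the entries vary and freeze the others. The varying entries are then local coordinates in which the equation is linear, and the theorem follows. Our results are:

(i) We linearize the equation analytically near each equilibrium and deduce the full statement of [11, Theorem 4.4].

(ii) We give an LP representation of every equilibrium-eigenvector pair with eigenvalue $\pm1$. This contains Theorems 5.1–5.5 of [11] and proves the conjecture stated there after Theorem 5.4.

(iii) We recover the dimension formulas of [11, Theorem 6.1].

Two ideas in the proof have earlier sources. The first is to rescale some of the variables by the barrier parameter and then apply the implicit function theorem. This is a known way to prove that a single central path is analytic at its limit, see Stoer and Wechs [8] and Halická [5]; the derivatives of the path at both ends were studied by Güler [4]. The second is to split off an invariant complement to the kernel of an equivariant submersion. This is a standard device for group actions, see e.g. [3, Lemma 4] for compact groups. Our step is to apply the two together on the space of LP data.

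Section 2 fixes the definitions, and Section 3 contains three short calculations. The main theorem is proved in Section 4. Sections 5 and 6 give (ii) and (iii), and they are not needed for the main theorem. No result of [7], [10] or [11] is assumed.

Our notation follows [11]. For a vector $x$, we write $\lfloor x\rceil=\mathrm{diag}(x)$, and we take $x^{-1}$ and $\ln x$ componentwise. The all-ones vector of any size is $\mathbf 1$. For an index set $\beta$, $x_\beta$ is a subvector and $A_\beta$ is a submatrix of columns. The derivative of a map $f$ is $Df$.

## 2 Preliminaries

Let $0<m<n$. An instance $w=(A,b,c)$, with $A\in\mathbb R^{m\times n}$, stands for the program $\min\{c^Tx: Ax=b,\ x\ge0\}$ and its dual.

**Definition 2.1** *The space $SLP(n,m)$ consists of the instances for which $A$ has full row rank, $Ax=b$ for some $x>0$, and $A^Ty<c$ for some $y$.*

We take one textbook fact from linear programming, see e.g. [9, Chapter 2]. For each instance in $SLP(n,m)$, the system
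$$Ax=b,\qquad A^Ty+x^{-1}=c,\qquad x>0 \tag{2.1}$$
has exactly one solution $(x,y)$. We call $x$ the *(analytic) center*. Conversely, if $A$ has full row rank and (2.1) is solvable, then the instance is clearly in $SLP(n,m)$.

The Jacobian of (2.1) with respect to $(x,y)$ is nonsingular. Indeed, if $Au=0$ and $A^Tv=\lfloor x\rceil^{-2}u$, then $u^T\lfloor x\rceil^{-2}u=0$, so $u=0$ and $v=0$. By the implicit function theorem, $SLP(n,m)$ is open and $(x,y)$ is an analytic function of the instance.

The Grassmann manifold $G(n,m)$ is the set of orthogonal projection matrices of order $n$ and rank $m$. It is a compact analytic manifold of dimension $\bar n=m(n-m)$, with tangent spaces
$$T_MG(n,m)=\{Z+Z^T: Z=(I-M)ZM\}.$$
Let $\Upsilon(A)=A^T(AA^T)^{-1}A$ be the projection onto the row space of $A$. Define the analytic map $\Gamma:SLP(n,m)\to G(n,m)$ by
$$\Gamma(A,b,c)=\Upsilon(A\lfloor x\rceil),\qquad x\text{ the center of }(A,b,c).$$
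The differential equation is $M'=h(M)$, where
$$h(M)=h_M(M\mathbf 1),\qquad h_M(d)=(I-M)\lfloor d\rceil M+M\lfloor d\rceil(I-M).$$
Its flow on $G(n,m)$ is denoted by $\phi_t$, and its solutions are called *paths*. An *equilibrium* is a point $\bar M$ with $h(\bar M)=0$. At such a point, $Dh(\bar M)$ is a linear operator on $T_{\bar M}G(n,m)$ and $D\phi_t(\bar M)=e^{tDh(\bar M)}$.

**Definition 2.2** *For an equilibrium $\bar M$, let*
$$E^\lambda(\bar M)=\{U\in T_{\bar M}G(n,m): Dh(\bar M)U=\lambda U\},$$
*and for $\lambda=\pm1$ let*
$$\mathcal W^\lambda(\bar M)=\{M\in G(n,m):\phi_t(M)\to\bar M\text{ as }\lambda t\to-\infty\}.$$

We shorten the superscripts $\pm1$ to $\pm$. Thus $\mathcal W^-$ and $\mathcal W^+$ are the stable and unstable manifolds $\mathcal W^s$ and $\mathcal W^u$ of [11]. We treat them simply as subsets of $G(n,m)$, with the subspace topology.

## 3 Paths, equilibria and rescaling

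The first two lemmas are known [7, 10]. We include their proofs. If a curve of full row rank matrices satisfies $A'=AC^T$ at some point, then the product rule shows that $M=\Upsilon(A)$ satisfies
$$M'=(I-M)CM+MC^T(I-M) \tag{3.1}$$
at that point.

**Lemma 3.1** *Let $(A,b,c)\in SLP(n,m)$, let $x(t)$ be the center of $(A,e^tb,c)$, and let $M(t)=\Gamma(A,e^tb,c)$. Then $(\ln x)'=M\mathbf 1$ and $M'=h(M)$.*

**Proof.** Put $u=(\ln x)'$. Differentiating (2.1) for the instance $(A,e^tb,c)$ gives
$$A\lfloor x\rceil u=A\lfloor x\rceil\mathbf 1,\qquad u=\lfloor x\rceil A^Ty'.$$
The first equation gives $Mu=M\mathbf 1$ and the second gives $Mu=u$. Hence $u=M\mathbf 1$. Now apply (3.1) to $A\lfloor x\rceil$ with $C=\lfloor u\rceil$. □

**Lemma 3.2** *Let $\bar M$ be an equilibrium, $p=\bar M\mathbf 1$ and $P=\lfloor p\rceil$. Then $P\bar M=\bar MP$ and $p\in\{0,1\}^n$.*

**Proof.** The equation $h(\bar M)\bar M=0$ reads $P\bar M=\bar MP\bar M$. The right side is symmetric, so $P\bar M=\bar MP$. Applying both sides to $\mathbf 1$ gives $Pp=\bar Mp=p$, that is, $p_i^2=p_i$ for all $i$. □

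**Lemma 3.3** *With $p$ and $P$ as above and any diagonal $m\times m$ matrix $F$, define the linear flow*
$$S_t(A,b,c)=\big(e^{-tF}Ae^{tP},\ e^{t(I-F)}b,\ e^{tP}c\big). \tag{3.2}$$
*If $w\in SLP(n,m)$, then $S_tw\in SLP(n,m)$ for all $t\in\mathbb R$, and*
$$\Gamma(S_tw)=\phi_t(\Gamma(w)). \tag{3.3}$$
*Moreover, the center $\xi(t)$ of $S_tw$ satisfies*
$$(\ln\xi)'=\phi_t(\Gamma(w))\mathbf 1-p. \tag{3.4}$$

**Proof.** Let $w=(A,b,c)$. If $(x,y)$ solves (2.1) for $(A,e^tb,c)$, then $(e^{-tP}x,e^{tF}y)$ solves it for $S_tw$. Thus $\xi=e^{-tP}x$ and
$$\Gamma(S_tw)=\Upsilon(e^{-tF}A\lfloor x\rceil)=\Upsilon(A\lfloor x\rceil).$$
Both formulas now follow from Lemma 3.1. □

## 4 Limiting direction of a path at an equilibrium

Fix an equilibrium $\bar M$. Let $p$ and $P$ be as in Lemma 3.2, and put $L=Dh(\bar M)$. We first find an instance which is mapped to $\bar M$ by $\Gamma$ and is fixed by a rescaling (3.2).

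Let $\beta$ index $m$ linearly independent rows of $\bar M$. Their Gram matrix is $\bar M_{\beta\beta}$, which is therefore invertible. Call $(A,b,c)$ a *tableau* if $A_\beta=I$ and $c_\beta=0$, and index the rows of $A$ and $b$ by $\beta$. The tableaux form an affine space, whose coordinates are the entries
$$A_{ij},\qquad b_i,\qquad c_j\qquad (i\in\beta,\ j\notin\beta).$$
Take $F=\lfloor p_\beta\rceil$ in (3.2). Then $S_t$ maps tableaux to tableaux, and it multiplies these coordinates by
$$e^{(p_j-p_i)t},\qquad e^{(1-p_i)t},\qquad e^{p_jt}, \tag{4.1}$$
respectively. By Lemma 3.2, each factor is $e^{-t}$, $1$ or $e^t$.

For $M\in G(n,m)$ near $\bar M$, let $\mathcal A(M)$ be $M_{\beta\beta}^{-1}$ times the rows of $M$ indexed by $\beta$. This is the unique $m\times n$ matrix with $\Upsilon(\mathcal A(M))=M$ and $\mathcal A(M)_\beta=I$. The tableau
$$\sigma(M)=\big(\mathcal A(M),\ \mathcal A(M)\mathbf 1,\ \mathbf 1-\mathcal A(M)^T\mathbf 1\big)$$
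is analytic in $M$, and $(x,y)=(\mathbf 1,-\mathbf 1)$ solves its system (2.1). Hence
$$\Gamma(\sigma(M))=M. \tag{4.2}$$

Let $\bar w=(\bar A,\bar b,\bar c)=\sigma(\bar M)$. Every vector $z$ in the range of $\bar M$ satisfies $z=\bar A^Tz_\beta$. This applies to $p$ and, as $P$ commutes with $\bar M$, to the rows of $\bar AP$. Consequently
$$\bar AP=F\bar A,\qquad F\bar b=\bar Ap=\bar A\bar M\mathbf 1=\bar b,\qquad P\bar c=p-\bar A^Tp_\beta=0.$$
These three identities say that $S_t\bar w=\bar w$ for all $t$.

**Lemma 4.1** *The operator $L$ is diagonalizable with eigenvalues in $\{-1,0,1\}$. There are an open set $\Omega\subset T_{\bar M}G(n,m)$, which is invariant under $e^{tL}$ and contains $E^+(\bar M)\cup E^-(\bar M)$, and an analytic map $\psi:\Omega\to G(n,m)$ such that $\psi(0)=\bar M$, $D\psi(0)=\mathrm{id}$, and*
$$\phi_t(\psi(U))=\psi(e^{tL}U)\qquad\text{for all }U\in\Omega,\ t\in\mathbb R. \tag{4.3}$$

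**Proof.** By (4.2), the partial derivatives of $\Gamma$ at $\bar w$ with respect to the tableau coordinates span $T_{\bar M}G(n,m)$. Choose coordinate unit vectors $v_1,\dots,v_{\bar n}$ whose images $U_k=D\Gamma(\bar w)v_k$ form a basis. By (4.1), $S_tv_k=e^{\lambda_kt}v_k$ with $\lambda_k\in\{-1,0,1\}$. Define
$$\psi\Big(\sum_k z_kU_k\Big)=\Gamma\Big(\bar w+\sum_k z_kv_k\Big)$$
on the open set $\Omega$ where the tableau on the right is in $SLP(n,m)$. Then $\psi(0)=\bar M$ and $D\psi(0)=\mathrm{id}$. Since $S_t$ is linear and fixes $\bar w$,
$$S_t\Big(\bar w+\sum_k z_kv_k\Big)=\bar w+\sum_k e^{\lambda_kt}z_kv_k. \tag{4.4}$$
Let $L_0$ be the operator with $L_0U_k=\lambda_kU_k$. By (4.4) and Lemma 3.3, $\Omega$ is invariant under $e^{tL_0}$ and $\phi_t\circ\psi=\psi\circ e^{tL_0}$. Differentiating at $U=0$ gives $e^{tL}=e^{tL_0}$ for all $t$, so $L=L_0$.

Finally, let $U\in E^\lambda(\bar M)$ with $\lambda=\pm1$. Then $e^{tL}U=e^{\lambda t}U$ lies in $\Omega$ when $e^{\lambda t}$ is small, and invariance gives $U\in\Omega$. □

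By the inverse function theorem, $\psi$ maps a small cube
$$\mathcal Q=\Big\{\sum_k z_kU_k:\ |z_k|<\epsilon\text{ for all }k\Big\}$$
diffeomorphically onto an open neighborhood $\mathcal N$ of $\bar M$. The next lemma shows that a path starting in $\mathcal N$ cannot leave it and then come back to converge to $\bar M$.

**Lemma 4.2** *Let $\lambda=\pm1$ and $U\in\mathcal Q$. If $\psi(U)\in\mathcal W^\lambda(\bar M)$, then $U\in E^\lambda(\bar M)$.*

**Proof.** Write $U=\sum z_kU_k$ and $M(t)=\phi_t(\psi(U))$. Let $(A(t),b(t),c(t))$ be the tableau (4.4), and let $\xi(t)$ be its center. All limits are taken as $\lambda t\to-\infty$.

Since $M(t)\mathbf 1\to p$, (3.4) gives $\ln\xi(t)=o(|t|)$. Once $M(t)$ is near $\bar M$, the tableau is recovered from $M(t)$ and $\xi(t)$ by
$$A=\lfloor\xi_\beta\rceil\,\mathcal A(M)\,\lfloor\xi\rceil^{-1},\qquad b=A\xi,\qquad c=\xi^{-1}-A^T\xi_\beta^{-1}.$$
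The first formula follows from the uniqueness of $\mathcal A(M)$. The other two are (2.1), in which $c_\beta=0$ forces $y=-\xi_\beta^{-1}$. As $\mathcal A(M(t))\to\bar A$, every entry of the tableau is bounded in absolute value by $e^{o(|t|)}$.

Comparing this bound with (4.4), we find that $z_k=0$ whenever $\lambda_k=-\lambda$. Hence $e^{tL}U$ converges to $U^*=\sum_{\lambda_k=0}z_kU_k\in\mathcal Q$. By (4.3), $\psi(U^*)=\bar M=\psi(0)$, so $U^*=0$. Only the terms with $\lambda_k=\lambda$ remain in $U$. □

We can now prove the main theorem. By Lemma 4.1, it covers every nonzero eigenvalue.

**Theorem 4.3** (Zhao [11, Theorem 4.4]) *Let $\bar M$ be an equilibrium and let $\lambda=1$ or $\lambda=-1$.*

*(i) Each $\bar U\in E^\lambda(\bar M)$ determines exactly one $M^0\in G(n,m)$ such that*
$$\phi_t(M^0)=\bar M+e^{\lambda t}\bar U+O(e^{2\lambda t})\qquad\text{as }\lambda t\to-\infty. \tag{4.5}$$

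*(ii) Each $M^0\in\mathcal W^\lambda(\bar M)$ satisfies (4.5) for exactly one $\bar U\in E^\lambda(\bar M)$. The map $M^0\mapsto\bar U$ is a homeomorphism from $\mathcal W^\lambda(\bar M)$ onto $E^\lambda(\bar M)$.*

**Proof.** For $\bar U\in E^\lambda(\bar M)$, Lemma 4.1 and Taylor's formula give
$$\phi_t(\psi(\bar U))=\psi(e^{\lambda t}\bar U)=\bar M+e^{\lambda t}\bar U+O(e^{2\lambda t}).$$
So $M^0=\psi(\bar U)$ satisfies (4.5). Also, (4.5) determines $\bar U$ from $M^0$, as the limit of $e^{-\lambda t}(\phi_t(M^0)-\bar M)$. Thus $\psi$ is a continuous injection of $E^\lambda(\bar M)$ into $\mathcal W^\lambda(\bar M)$. Every point satisfying (4.5) lies in $\mathcal W^\lambda(\bar M)$, so both parts follow once we show that this injection is onto and has a continuous inverse.

The open sets $\phi_{-\tau}(\mathcal N)$, $\tau\in\mathbb R$, cover $\mathcal W^\lambda(\bar M)$. For $M^0\in\mathcal W^\lambda(\bar M)\cap\phi_{-\tau}(\mathcal N)$, put
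$$\bar U=e^{-\lambda\tau}\,(\psi|_{\mathcal Q})^{-1}\big(\phi_\tau(M^0)\big).$$
Lemma 4.2 gives $\bar U\in E^\lambda(\bar M)$, and (4.3) gives $\psi(\bar U)=M^0$. This formula for $\bar U$ is continuous in $M^0$, which completes the proof. □

Since $\psi$ is analytic, (4.5) is in fact the beginning of a power series in $e^{\lambda t}$ which converges when $e^{\lambda t}$ is small.

**Example.** On $G(2,1)$, write $M=\Upsilon\big((1\ \ a)\big)$. The equation becomes $a'=-a(1-a^2)/(1+a^2)$. At the equilibrium $a=0$, the construction gives the tableaux $A=(1\ \ z)$, $b=1$, $c=(0,1)^T$. Solving (2.1) yields $z=a/(1-a^2)$ with $|a|<1$, and indeed $z'=-z$.

To apply the theorem to all of $G(n,m)$, one needs to know that every path converges. Real algebraic geometry is a known tool for proving convergence of central paths, cf. [6], and we use it only for the following corollary.

**Corollary 4.4** ([11, Corollary 4.5]) *For each $\lambda=\pm1$, relation (4.5) is a bijection between the points $M^0\in G(n,m)$, or equivalently the parametrized paths, and the pairs $(\bar M,\bar U)$ in which $\bar M$ is an equilibrium and $\bar U\in E^\lambda(\bar M)$. Constant paths correspond to $\bar U=0$.*

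**Proof.** Given $M^0$, choose $A$ with $\Upsilon(A)=M^0$. The instance $(A,A\mathbf 1,\mathbf 1)$ has center $\mathbf 1$, so Lemma 3.1 gives $\phi_t(M^0)=\Gamma(A,e^tA\mathbf 1,\mathbf 1)$. By (2.1) and the Tarski–Seidenberg theorem, each entry of this matrix is a semialgebraic function of $r=e^{\lambda t}$. A bounded continuous semialgebraic function on $(0,1]$ has a limit at $0$ [2, Section 2.5]. Hence the path converges as $\lambda t\to-\infty$. Its limit is fixed by the flow and so is an equilibrium. Now apply Theorem 4.3. □

## 5 LP representations for the eigenvalues $1$ and $-1$

An instance $w\in SLP(n,m)$ is an *LP representation* of $(\bar M,\bar U)$ if $M^0=\Gamma(w)$ satisfies (4.5). Section 4 already provides one, namely the tableau that defines $\psi(\bar U)$. We now apply the same argument to the explicit instances proposed in [11].

Let $B=\{i:p_i=1\}$ and $N=\{i:p_i=0\}$, with sizes $n_B$ and $n_N$. By Lemma 3.2, after ordering the indices,
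$$\bar M=\begin{pmatrix}\bar M_B&0\\0&\bar M_N\end{pmatrix},\qquad \bar M_B\mathbf 1_B=\mathbf 1_B,\qquad \bar M_N\mathbf 1_N=0.$$
Let $m_B$ and $m_N$ be the ranks of the two blocks. Let $A_{JB}$ and $A_{KN}$ be any full row rank matrices with $\Upsilon(A_{JB})=\bar M_B$ and $\Upsilon(A_{KN})=\bar M_N$. Empty blocks are allowed.

The eigenvectors in the next theorem were found in [10], and we derive them again. Part (ii) is Theorem 5.5 of [11]. The representation in part (i) was proved in [11] when $U_0=0$ or $d=0$, and was conjectured there in general.

**Theorem 5.1** *(i) The elements of $E^+(\bar M)$ are exactly the matrices*
$$\bar U=\begin{pmatrix}h_{\bar M_B}(d_B)&U_0\\U_0^T&h_{\bar M_N}(d_N)\end{pmatrix}$$
*with $\bar M_Bd_B=0$, $\bar M_Nd_N=d_N$, $\bar M_BU_0=0$ and $U_0\bar M_N=U_0$. The pair $(\bar M,\bar U)$ has the LP representation*
$$A=\begin{pmatrix}A_{JB}&0\\A_{KN}U_0^T&A_{KN}\end{pmatrix},\qquad b=\begin{pmatrix}A_{JB}\mathbf 1_B\\A_{KN}d_N\end{pmatrix},\qquad c=\begin{pmatrix}-d_B\\\mathbf 1_N\end{pmatrix}.$$

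*(ii) The elements of $E^-(\bar M)$ are exactly the matrices*
$$\bar U=\begin{pmatrix}-h_{\bar M_B}(U_0\mathbf 1_N)&U_0\\U_0^T&-h_{\bar M_N}(U_0^T\mathbf 1_B)\end{pmatrix}$$
*with $\bar M_BU_0=U_0$ and $U_0\bar M_N=0$. The pair $(\bar M,\bar U)$ has the LP representation*
$$A=\begin{pmatrix}A_{JB}&A_{JB}U_0\\0&A_{KN}\end{pmatrix},\qquad b=\begin{pmatrix}A_{JB}\mathbf 1_B\\0\end{pmatrix},\qquad c=\begin{pmatrix}0\\\mathbf 1_N\end{pmatrix}.$$

**Proof.** Put $\hat A=\mathrm{diag}(A_{JB},A_{KN})$. Let $\mathcal V$ be the vector space of pairs $v=(Z,d)$ with $Z=(I-\bar M)Z\bar M$ and $d\in\mathbb R^n$. Consider the instances
$$w(v)=\big(\hat A(I+Z^T),\ \hat A(p+d),\ \mathbf 1-p-(I-\bar M)d\big).$$
For $w(0)$, system (2.1) is solved by $x=\mathbf 1$ and the vector $y$ with $\hat A^Ty=-p$. Thus $w(0)\in SLP(n,m)$ and $\Gamma(w(0))=\bar M$.

We first compute $\ell=D(\Gamma\circ w)(0)$. Let $(u,\dot y)$ be the derivative of $(x,y)$ in the direction $(Z,d)$. Differentiating (2.1) and using $Zp=Z\mathbf 1$, we get
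$$\hat A(u+Z^T\mathbf 1)=\hat Ad,\qquad \hat A^T\dot y-Z\mathbf 1-u=-(I-\bar M)d.$$
Hence $\bar Mu=\bar Md-Z^T\mathbf 1$ and $(I-\bar M)u=(I-\bar M)d-Z\mathbf 1$. Adding these and applying (3.1) with $C=Z+\lfloor u\rceil$ gives
$$\ell(Z,d)=Z+Z^T+h_{\bar M}\big(d-(Z+Z^T)\mathbf 1\big). \tag{5.1}$$
The choice $d=(Z+Z^T)\mathbf 1$ shows that $\ell$ maps $\mathcal V$ onto $T_{\bar M}G(n,m)$.

Next, take $F=\mathrm{diag}(I_{m_B},0)$ in (3.2), so that $F\hat A=\hat AP$. The projection $H=\mathrm{diag}(I-\bar M_B,\bar M_N)$ agrees with $I-P$ on the range of $\bar M$ and with $P$ on its kernel. Therefore
$$S_tw(Z,d)=w\big(e^{tP}Ze^{-tP},\ e^{tH}d\big).$$
It follows that $\mathcal V=\mathcal V^+\oplus\mathcal V^0\oplus\mathcal V^-$, with $S_tw(v)=w(e^{\lambda t}v)$ for $v\in\mathcal V^\lambda$, where

- $\mathcal V^+$ consists of the pairs with $Z=\begin{pmatrix}0&U_0\\0&0\end{pmatrix}$ and $Hd=d$;
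- $\mathcal V^0$ consists of the pairs with $Z$ block diagonal and $Hd=0$;
- $\mathcal V^-$ consists of the pairs with $Z=\begin{pmatrix}0&0\\U_0^T&0\end{pmatrix}$ and $d=0$.

Differentiating (3.3) at $w(0)$ shows that $\ell(\mathcal V^\lambda)\subset E^\lambda(\bar M)$. Since $\ell$ is onto, equality holds for each $\lambda$.

Let $v\in\mathcal V^\lambda$ with $\lambda=\pm1$. The instance $S_tw(v)=w(e^{\lambda t}v)$ lies in $SLP(n,m)$ when $e^{\lambda t}$ is small. By Lemma 3.3, so does $w(v)$, and
$$\phi_t\big(\Gamma(w(v))\big)=\Gamma\big(w(e^{\lambda t}v)\big)=\bar M+e^{\lambda t}\ell(v)+O(e^{2\lambda t}).$$
Thus $w(v)$ is an LP representation of $(\bar M,\ell(v))$.

Writing the conditions $v\in\mathcal V^\pm$, the matrix (5.1) and the instance $w(v)$ in blocks gives (i) and (ii). In (i) the term $(Z+Z^T)\mathbf 1$ vanishes, because $U_0\mathbf 1_N=U_0\bar M_N\mathbf 1_N=0$ and $U_0^T\mathbf 1_B=U_0^T\bar M_B\mathbf 1_B=0$. □

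## 6 Dimensions of sources and sinks

The *equilibrium cluster* $G_c(B,m_B)$ is the set of equilibria with given $B$ and $m_B$. Its *source* $\Sigma^+$ and *sink* $\Sigma^-$ are
$$\Sigma^\pm(B,m_B)=\{(\bar M,U):\bar M\in G_c(B,m_B),\ U\in E^\pm(\bar M)\}.$$

**Theorem 6.1** (Zhao [11, Theorem 6.1]) *If $G_c(B,m_B)$ is nonempty, then*
$$\begin{aligned}
\dim\Sigma^+(B,m_B)&=\bar n-m_B(n_N-m_N),\\
\dim\Sigma^-(B,m_B)&=\bar n-(n_B-m_B)m_N-(n_B-m_B)-m_N.
\end{aligned}$$

**Proof.** Let $\bar M\in G_c(B,m_B)$. By (4.3), the equilibria in $\mathcal N$ form the connected set $\psi(\mathcal Q\cap E^0(\bar M))$. The vector $M\mathbf 1$ and the number $\mathrm{tr}(\lfloor M\mathbf 1\rceil M)$ are continuous and integer-valued on equilibria, and they determine $B$ and $m_B$. So this whole set lies in $G_c(B,m_B)$, and near $\bar M$ the cluster is a manifold of dimension $\dim E^0(\bar M)$.

The space $E^\pm(\bar M)$ is the range of the projection $(L^2\pm L)/2$, which depends smoothly on $\bar M$. Hence $\Sigma^\pm$ is a vector bundle over the cluster, and
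$$\dim\Sigma^\pm=\dim E^0+\dim E^\pm=\bar n-\dim E^\mp.$$

The parameters in Theorem 5.1 are determined by $\bar U$: the matrix $U_0$ is a block of $\bar U$, and $d=\bar U\mathbf 1$ in part (i). Counting them gives
$$\dim E^+=(n_B-m_B)m_N+(n_B-m_B)+m_N,\qquad \dim E^-=m_B(n_N-m_N).$$
The two formulas follow. □

## 7 Conclusions

All three results come from the identity $\Gamma\circ S_t=\phi_t\circ\Gamma$, applied at an instance which $S_t$ fixes.

In Section 4, restricting this identity to $m(n-m)$ tableau entries linearizes the flow near an equilibrium. The possible eigenvalues, the stable and unstable manifolds, and the correspondence between paths and eigenvectors are all read from this linearization.

In Section 5, one differentiation of $\Gamma$ makes the correspondence explicit for both nonzero eigenvalues and settles the conjecture of [11]. The dimensions in Section 6 then follow by counting parameters.
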